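# How sharp are the inexpensive bounds in mode analysis of Parareal and MGRIT?

Claude

*Autonomous unpublished manuscript*

**Summary.** Semi-algebraic mode analysis (SAMA) measures the worst-case error of Parareal and MGRIT after $k$ iterations by a spectral norm. To save work, this norm can be replaced by the geometric mean of the 1- and ∞-norms, as in reduction analysis. This paper bounds the resulting overestimate for linear problems with time-independent propagators, uniformly in the number of time steps. For two-level methods, with the error measured at C-points, the overestimate is at most a factor of 2 for scalar symbols, and 2 is optimal. For commuting $q\times q$ symbols, diagonalizable or not, it is at most $2q^{3/2}$, and a blockwise variant has the optimal constant $2q$. For arbitrary propagators and any fixed multilevel cycle, it is at most $C\sqrt k$, where $C$ depends only on $q$ and the structure of the cycle. Noncommuting $2\times2$ symbols attain this order, and the overestimate can be unbounded even for scalar three-level cycles. Finally, for two-level MGRIT applied to implicit upwind advection, with factor-2 coarsening and $N_T$ coarse steps, we show that space-time local Fourier analysis stays within a bounded factor of SAMA exactly when $k=O(\sqrt{N_T})$.

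## 1 Introduction

The iteration matrices of Parareal [1] and multigrid-reduction-in-time (MGRIT) [2] are nilpotent, so their eigenvalues say little about convergence. What matters is the norm of the $k$-th power. This is especially true for hyperbolic problems, where $k$ may be a sizable fraction of the number of coarse time steps.

De Sterck, Friedhoff, Howse and MacLachlan [3] compared three ways to predict this norm. Space-time local Fourier analysis (LFA) ignores the length of the time interval. SAMA [4] computes the norm exactly for each spatial mode, at considerable cost. Reduction analysis (RA) [5] uses the inequality $\|X\|_2\le\sqrt{\|X\|_1\|X\|_\infty}$, and for systems it also incurs an eigenvector condition number. Their proposal was to use this inequality inside SAMA. In their experiments, doing so cost a factor of at most 1.7 for advection and 3.7 for elasticity. We ask whether such small factors are guaranteed. For a general matrix of order $N$, the inequality can lose a factor of order $\sqrt N$.

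The closest earlier results are those of Southworth [7] and Southworth et al. [8]. For strictly stable two-level methods, they give two-sided estimates of one iteration, and estimates of a fixed number of iterations that become tight as $N_T\to\infty$. Gander and Vandewalle [6] treated all powers for a scalar mode in the maximum norm. Hessenthaler et al. [9] applied the inequality to multilevel cycles and assessed its sharpness numerically. Closed-form two-level LFA symbols appear in [10]. To our knowledge, no earlier comparison is uniform in both $k$ and $N_T$.

The answer depends on commutativity. For two-level methods with commuting symbols, the loss at C-points is bounded independently of $k$, $N_T$ and the conditioning of the eigenvectors (Theorem 3). The inexpensive bound is then also a lower bound up to a known constant, so it can certify slow convergence or transient growth. For any propagators and any fixed cycle, the loss is $O(\sqrt k)$, uniformly in the number of time steps (Theorem 5), and this order cannot be improved (Theorem 6). The scalar result also determines how long LFA remains predictive for the advection problem of [3] (Theorem 8).

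Our starting point is the Hankel trace-norm argument from systems theory, which shows that the peak gain of a stable system with $d$ states is at most $2d+1$ times its $\ell^2$ gain [11]. Applied to a $k$-th power, it gives a loss of order $k$. We remove this dependence with a Schur multiplier in the commuting case, and reduce it to $\sqrt k$ with polynomial filters in general. The scalar constant 2 has a continuous counterpart in the known asymptotics $\|V^k\|\sim1/(2\,k!)$ for the Volterra operator; see [12] and its references. Our examples adapt classical results on powers of Fourier series [13–15]. Related $\ell^1$ estimates for rational functions, which depend on the distance of the poles from the unit circle, are discussed in [16].

Sections 2 and 3 describe the model problems and the methods. Section 4 compares the bounds, Section 5 returns to the model problems, and Section 6 concludes. Appendix A contains the filter construction.

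## 2 Model problems

We use the two problems of [3]. Throughout, $\Phi$ and $\Phi_c$ denote the $q\times q$ symbols of the fine and coarse propagators at one spatial frequency $\theta$. When $q=1$, we write $\lambda$ and $\mu$.

### 2.1 Linear advection

Discretize $u_t+cu_x=0$ by implicit Euler and upwinding, with $\alpha=c\Delta t/\Delta x>0$. Rediscretization with step $m\Delta t$ gives
$$
\lambda=(1+\zeta)^{-1},\qquad \mu=(1+m\zeta)^{-1},\qquad \zeta=\alpha(1-e^{-\imath\theta}).\tag{1}
$$

### 2.2 Linear elasticity

With the material constants absorbed into the matrices, the mixed finite-element discretization of incompressible elasticity is
$$
\mathsf Mv'=-\mathsf Ku-\mathsf Bp,\qquad u'=v,\qquad \mathsf B^*v=0 .
$$
Applying implicit Euler with step $h$ and eliminating the pressure gives a propagator $\Phi(h)$ for $(v,u)$. For Taylor–Hood elements, its symbol has size $q=16$. Its formula in [3] contains a projection that depends on $h$, so the following fact needs a proof.

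**Lemma 1.** *At every frequency at which both implicit steps are uniquely solvable, $\Phi(h)$ and $\Phi(h')$ commute.*

*Proof.* Write the system as $\mathcal Ey'=\mathcal Ay$, with $y=(v,u,p)$ and $\mathcal E=\operatorname{diag}(\mathsf M,I,0)$. The full propagator is $R_h=(\mathcal E-h\mathcal A)^{-1}\mathcal E$. Since
$$
h(\mathcal E-h'\mathcal A)-h'(\mathcal E-h\mathcal A)=(h-h')\mathcal E,
$$
we have $hR_h-h'R_{h'}=(h-h')R_hR_{h'}$. Exchanging $h$ and $h'$ shows that $R_h$ and $R_{h'}$ commute. Their pressure columns vanish, so their leading diagonal blocks, $\Phi(h)$ and $\Phi(h')$, commute as well. ∎

## 3 Parallel-in-time methods

For a sequence of blocks $h_j$, let $T_n(h)$ be the lower triangular block Toeplitz matrix with first block column $h_0,\dots,h_{n-1}$. Its symbol is $\sum_jh_jz^j$.

### 3.1 Two-level methods

Let $m$ be the coarsening factor, and let $S$ be the lower shift on the $N_T+1$ C-points. Set $A_c=I-S\otimes\Phi_c$ and $A_S=I-S\otimes\Phi^m$. The C-point iteration matrix is
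$$
E_\Delta=(I-A_c^{-1}A_S)(I-A_S)^\nu ,
$$
where $\nu=0$ gives F-relaxation and $\nu=1$ gives FCF-relaxation. Its symbol is
$$
F(z)=z^{\nu+1}(I-z\Phi_c)^{-1}D,\qquad D=(\Phi^m-\Phi_c)\Phi^{m\nu}.
$$
Suppose that $\Phi$ and $\Phi_c$ commute. Expanding $F^k$ shows that, after deleting zero rows and columns, $E_\Delta^k$ equals $T_n(h)$ with
$$
n=N_T+1-(\nu+1)k,\qquad h_j=a_j\Phi_c^{\,j}D^k,\qquad a_j=\binom{j+k-1}{j}.\tag{2}
$$
If $n\le0$, then $E_\Delta^k=0$.

### 3.2 Multilevel cycles

Consider levels $0,\dots,L$, with arbitrary $q\times q$ propagators $\Phi_0,\dots,\Phi_L$. Let $M$ be the product of the coarsening factors, and let there be $N_t=MN_L$ fine steps, with $N_L\ge1$.

A *cycle* is a fixed finite sequence of F- and C-relaxations, residual evaluations, injections, ideal interpolations, linear combinations and coarsest-grid solves. This includes V-, F- and W-cycles. Let $\gamma\ge1$ count the coarsest-grid solves, and let $\delta$ count the residual evaluations and C-relaxations.

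Group the time points into blocks $[jM,(j+1)M)$. Every operation is then block lower triangular and Toeplitz. The symbols of residual evaluation and C-relaxation have degree one in $z$, that of the coarsest-grid solve is $(I-z\Phi_L)^{-1}$, and the others are constant. The $qM\times qM$ symbol of the iteration matrix $E$ therefore has the form
$$
F(z)=\frac{Q(z)}{\det(I-z\Phi_L)^\gamma},\qquad \deg Q\le\gamma q+\delta,\tag{3}
$$
with a matrix polynomial $Q$. The matrix $E$ is the leading section of the corresponding Toeplitz operator, consisting of $N_L$ complete blocks and one further time point. The submatrix $E_\Delta$ associated with the C-points of the finest grid has the same structure, with smaller blocks.

## 4 Comparison of the mode analysis tools

For one spatial frequency, the exact SAMA value and its inexpensive bound are
$$
\sigma(E^k)=\|E^k\|_2,\qquad \widetilde\sigma(E^k)=\sqrt{\|E^k\|_1\|E^k\|_\infty}\ \ge\ \sigma(E^k).
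$$
If the coarsest propagator has spectral radius below one, the LFA value is $\max_{|z|=1}\|F(z)^k\|_2$. It is at least $\sigma(E^k)$, because it is the norm of the infinite Toeplitz operator. The upper bounds below hold for each $\theta$, and hence also for suprema over any set of frequencies.

### 4.1 Two-level methods with commuting symbols

With the notation of (2), define the blockwise bound
$$
\beta_k=\sum_{j=0}^{n-1}\binom{j+k-1}{j}\,\|\Phi_c^{\,j}D^k\|_2 .
$$
It requires only $q\times q$ computations and no diagonalization. For $q=1$, it equals $\widetilde\sigma(E_\Delta^k)$ and is the RA bound for the $k$-th power given in [3].

**Lemma 2.** *Let $\Psi$ and $X$ be $q\times q$ matrices, and let $h_j=a_j\Psi^jX$ with $a_j$ as in (2). For all $k,n\ge1$,*
$$
\sum_{j=0}^{n-1}\|h_j\|_*\le2q\,\|T_n(h)\|_2 ,
$$
*where $\|\cdot\|_*$ is the sum of the singular values.*

*Proof.* The reciprocals of the $a_j$ are moments:
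$$
\frac1{a_j}=\int_0^1t^j\,d\pi(t).
$$
Here $d\pi=(k-1)(1-t)^{k-2}dt$ for $k\ge2$, and $\pi$ is the unit mass at 1 for $k=1$.

Fix $e\in\{0,1\}$, and write the indices $j<n$ of parity $e$ as $2i+e$, with $0\le i<p$. The block Hankel matrix $H=(h_{i+l+e})_{0\le i,l<p}$ is obtained from $T_n(h)$ by selecting block rows $p-1+e+i$ and block columns $p-1-l$. Thus $\|H\|_2\le\|T_n(h)\|_2$. Define
$$
W(t)=\operatorname{diag}\left(\sqrt{a_{2i+e}}\;t^{\,i+e/2}I\right)_{0\le i<p},\qquad G=\int_0^1W(t)HW(t)\,d\pi(t).
$$
Since $\int W^2d\pi=I$, the Cauchy–Schwarz inequality gives $\|G\|_2\le\|H\|_2$.

The integral cancels the factor $a_{i+l+e}$ in each block of $H$, leaving
$$
G_{il}=\left(\sqrt{a_{2i+e}}\;\Psi^{i+e}\right)\left(\sqrt{a_{2l+e}}\;\Psi^lX\right).
$$
Hence $G$ has rank at most $q$, and $G_{ii}=h_{2i+e}$. Deleting off-diagonal blocks does not increase $\|\cdot\|_*$, so
$$
\sum_i\|h_{2i+e}\|_*\le\|G\|_*\le q\|G\|_2\le q\|T_n(h)\|_2 .
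$$
Adding the estimates for the two parities completes the proof. ∎

**Theorem 3.** *Let $\Phi$ and $\Phi_c$ be commuting $q\times q$ matrices. For all $m$, $\nu$, $k$ and $N_T$,*
$$
\sigma(E_\Delta^k)\le\beta_k\le2q\,\sigma(E_\Delta^k),\qquad \widetilde\sigma(E_\Delta^k)\le2q^{3/2}\sigma(E_\Delta^k).
$$
*For each $q$, the constant $2q$ is optimal, even for F-relaxation with positive diagonal contractions $\Phi$ and $\Phi_c$.*

*Proof.* The triangle inequality gives $\sigma\le\beta_k$, and Lemma 2 gives $\beta_k\le2q\sigma$. Every absolute row or column sum of $T_n(h)$ is at most $\sqrt q\,\beta_k$, which gives the bound on $\widetilde\sigma$.

For optimality, take $\nu=0$ and $N_T=2k-1$, so that $n=k$. Fix $x_1,\dots,x_q\in(\frac12,1)$, and set
$$
\mu_l=\frac1{2x_l},\qquad \Phi_c=\operatorname{diag}(\mu_l),\qquad \Phi^m=\operatorname{diag}(\mu_l+d_l).
$$
The diagonal entries of $h_j$ are $h_j^{(l)}=a_j\mu_l^jd_l^k$. Choose $d_l>0$ so that $h^{(l)}_{n-1}=\eta(1-x_l^2)$, with $\eta>0$ small enough that $\mu_l+d_l<1$ for every $l$.

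For $1\le j<n$,
$$
\frac{h^{(l)}_{j-1}}{h^{(l)}_j}=\frac{2j}{j+k-1}\,x_l\le x_l .
$$
By dominated convergence, the reversed sequence $(h^{(l)}_{n-1-i}/\eta)_{i\ge0}$, padded with zeros, converges in $\ell^1$ to $((1-x_l^2)x_l^i)_{i\ge0}$ as $k\to\infty$. After reversing its rows, $T_n(h^{(l)})/\eta$ therefore converges in norm to the rank-one matrix $((1-x_l^2)x_l^{i+i'})_{i,i'\ge0}$, whose norm is 1. Consequently,
$$
\frac{\beta_k}{\sigma(E_\Delta^k)}\longrightarrow\sum_{i\ge0}\max_l\,(1-x_l^2)x_l^i .
$$
Now let $x_l=1-\varepsilon^l$. The ranges $\varepsilon^{1/2-l}\le i<\varepsilon^{-1/2-l}$ are disjoint, and the sum of $(1-x_l^2)x_l^i$ over the $l$-th range tends to 2 as $\varepsilon\to0$. The ratio thus comes arbitrarily close to $2q$. ∎

**Remark 1.** If the full spatial propagators are simultaneously unitarily diagonalizable, apply the theorem with $q=1$ to each eigenvector. RA then overestimates $\|E_\Delta^k\|_2$ by at most a factor of 2, whatever the spatial dimension.

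**Remark 2.** Fix a scalar mode with $0<|\mu|<1$ and $D\ne0$, use F-relaxation, and let $N_T\to\infty$ with $k/N_T\to\kappa\in(1-|\mu|,1)$. The same limit argument gives
$$
\frac{\beta_k}{\sigma(E_\Delta^k)}\longrightarrow1+\frac{1-\kappa}{|\mu|}.
$$
So the asymptotic exactness known for fixed $k$ [7] is not uniform in $k$. The factor 2 is approached near $k=(1-|\mu|)N_T$.

### 4.2 General propagators and cycles

Without commutativity, (2) is unavailable. However, (3) shows that $F^k$ has at most $q$ distinct finite poles, each of multiplicity $O(k)$. The next lemma shows that multiplicities enter only through their square roots. Its proof is in Appendix A.

**Lemma 4.** *Let $\prod_{l=1}^r(z-\mu_l)^{k_l}=\sum_{i=0}^dc_iz^i$, where $r\ge1$ and the $\mu_l$ are nonzero complex numbers. Suppose that the scalars $h_0,\dots,h_{n-1}$ satisfy*
$$
\sum_{i=0}^dc_ih_{j+i}=0\qquad(0\le j\le n-1-d).
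$$
*Let $\Gamma$ be the largest spectral norm of the Hankel matrices $(h_{i+l})_{0\le i<p,\,0\le l<p'}$ with $p+p'-1=n$. Then, for an absolute constant $C$,*
$$
\sum_{j=0}^{n-1}|h_j|\le C\,\Gamma\sum_{l=1}^r\sqrt{k_l}.
$$

**Theorem 5.** *For every cycle of Section 3.2, all propagators $\Phi_0,\dots,\Phi_L$, and all $k$ and $N_L$,*
$$
\widetilde\sigma(E^k)\le C\,qM\left(q\sqrt\gamma+\sqrt\delta\,\right)\sqrt k\;\sigma(E^k),
$$
*where $C$ is an absolute constant. The same holds with $E_\Delta$ in place of $E$. No stability, commutativity or diagonalizability is required.*

*Proof.* Fix one entry of $F(z)^k$, and denote its Taylor coefficients by $h_j$. The corresponding submatrix of $E^k$ is $(h_{i-l})$, with $0\le i\le i_*$ and $0\le l\le l_*$. Here $i_*,l_*\in\{N_L-1,N_L\}$, and $h_j=0$ for $j<0$.

Let $j_0=(\gamma q+\delta)k+1$. The first column of this submatrix gives
$$
\sum_{j<j_0,\ j\le i_*}|h_j|\le\sqrt{j_0}\;\sigma(E^k).
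$$
By (3), the sequence $(h_j)_{j\ge j_0}$ satisfies the recurrence whose roots are the nonzero eigenvalues of $\Phi_L$, each repeated $\gamma k$ times. If there are no such eigenvalues, this sequence vanishes.

Every Hankel matrix $(h_{j_0+i+l})$ of size $p\times p'$ formed from $h_{j_0},\dots,h_{i_*}$ occurs in the submatrix, in rows $j_0+p'-1+i$ and columns $p'-1-l$. These columns exist because $p'-1\le i_*-j_0\le l_*$. Lemma 4 now gives
$$
\sum_{j=0}^{i_*}|h_j|\le\left(\sqrt{j_0}+Cq\sqrt{\gamma k}\right)\sigma(E^k).
$$
Each absolute row or column sum of $E^k$ is bounded by at most $qM$ such sums. The proof for $E_\Delta$ is identical. ∎

### 4.3 Examples with unbounded loss

Both examples use van der Corput's lemma [17, Chapter VIII]. If $\varphi$ is real and smooth, with $|\varphi''|\ge\Lambda$ on an interval $\mathcal I$, then $|\int_{\mathcal I}e^{\imath\varphi}|\le8\Lambda^{-1/2}$. Applying this term by term to $g(z)=\sum_jg_jz^j$ gives
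$$
\left|\int_{\mathcal I}g(e^{\imath\omega})e^{-\imath\varphi(\omega)}\,d\omega\right|\le8\Lambda^{-1/2}\sum_j|g_j| .\tag{4}
$$

**Theorem 6.** *Fix the first coarsening factor $m\ge2$, and use F-relaxation. There is a constant $c>0$ for which the following hold.*

*(a) There are real $2\times2$ strict contractions $\Phi$ and $\Phi_c$ for which the two-level method satisfies $\widetilde\sigma(E_\Delta^k)\ge c\sqrt k\,\sigma(E_\Delta^k)>0$ for all $k\ge1$ and $N_T\ge5k$.*

*(b) There are real scalar propagators of modulus less than one for which the three-level V-cycle, with second coarsening factor 2, satisfies $\widetilde\sigma(E_\Delta^k)\ge ck^{1/8}\sigma(E_\Delta^k)>0$ for every $k\ge1$ and all $N_L$ sufficiently large in terms of $k$.*

*Proof.* In both examples $E_\Delta^k\neq0$ and $\widetilde\sigma\ge\sigma$, so it suffices to treat large $k$.

(a) Let $\Phi_c=\operatorname{diag}(0,\frac12)$, $u=(1,1)^T$ and $v=(-2,\frac32)^T$. For small $\eta>0$, the matrix $\Phi_c-\eta uv^T$ has distinct positive eigenvalues. Let $\Phi$ be its principal $m$-th root. As $\eta\to0$, $\Phi$ tends to $\operatorname{diag}(0,2^{-1/m})$, so we may fix $\eta$ such that $\|\Phi\|_2<1$. We have
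$$
v^T(I-z\Phi_c)^{-1}u=\frac{z-1/2}{1-z/2}=:b(z),
$$
and hence
$$
F(z)^k=(-\eta z)^k\,b(z)^{k-1}(I-z\Phi_c)^{-1}uv^T .
$$
Since $|b|=1$ on the unit circle, $\sigma(E_\Delta^k)\le6\eta^k$.

The $(1,1)$ entry of $F^k$ is $-2(-\eta z)^kb^{k-1}$. The second derivative of $\arg b(e^{\imath\omega})$ is bounded away from zero on $[\pi/3,2\pi/3]$. By (4), the coefficients of $b^{k-1}$ have absolute sum at least $c\sqrt k$. Since $|b|\le4$ on $|z|=\frac32$, those of index greater than $4k$ contribute only $O((64/81)^k)$. For $N_T\ge5k$, both $\|E_\Delta^k\|_1$ and $\|E_\Delta^k\|_\infty$ are therefore at least $c\sqrt k\,\eta^k$, after decreasing $c$.

(b) Take $\Phi_0^m=d=96^{-1/2}$, $\Phi_1=0$ and $\Phi_2=-\frac18$. The level-1 system matrix is the identity. The two-level iteration $E_1$ for that system has symbol $\operatorname{diag}(f,0)$, with $f=z/(8+z)$. Thus $E_\Delta=I-(I-E_1)(I-dS)$ has symbol
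$$
F(z)=\begin{pmatrix}f&dz(1-f)\\ d&0\end{pmatrix}.
$$
For $|z|=1$, the eigenvalues of $6F(z)$ are the numbers $1/w$ with
$$
z^{-1}=x(w):=-\tfrac18+\tfrac34w+\tfrac38w^2 .
$$
This polynomial is a Lax–Wendroff symbol, and
$$
|x(e^{\imath\phi})|^2=1-\tfrac3{16}(1-\cos\phi)^2.
$$
By the maximum principle, every such root has $|w|\ge1$, with equality only for $w=z=1$. At $z=1$, the eigenvalues of $6F$ are $1$ and $-\frac13$. The spectral projections are bounded near $z=1$, and elsewhere on the circle the spectral radius is below one. By compactness, the powers of $6F(z)$ are uniformly bounded on the circle. Hence $\sigma(E_\Delta^k)\le C6^{-k}$.

Let $\xi(\omega)$ be the eigenvalue of $6F(e^{\imath\omega})$ near 1. Inverting the expansion $\log x(e^{\imath\phi})=\frac32\imath\phi-\frac1{16}\imath\phi^3+O(\phi^4)$ gives
$$
\log\xi(\omega)=\tfrac23\imath\omega+\tfrac1{81}\imath\omega^3+O(\omega^4).
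$$
On $\mathcal I=[k^{-1/4},2k^{-1/4}]$, we have $|\xi|^k\ge c$, and $\varphi=k\arg\xi$ satisfies $\varphi''\ge ck^{3/4}$. Also, $g=\operatorname{tr}(6F)^k=\xi^k+O(2^{-k})$ there. By (4),
$$
\sum_j|g_j|\ge c\,k^{-1/4}k^{3/8}=c\,k^{1/8}.
$$
One diagonal entry of $(6F)^k$ has coefficients with at least half this absolute sum. For $N_L$ large, both $\|E_\Delta^k\|_1$ and $\|E_\Delta^k\|_\infty$ are at least $ck^{1/8}6^{-k}$, after decreasing $c$. ∎

## 5 Consequences for the model problems

### 5.1 Accuracy of the inexpensive bounds

**Corollary 7.** *Consider two-level MGRIT with a rediscretized coarse operator, at any frequency where the symbols are defined. For all $k$, $N_T$, $m$, mesh sizes and physical parameters:*

*(a) for advection, $\beta_k=\widetilde\sigma(E_\Delta^k)\le2\,\sigma(E_\Delta^k)$;*

*(b) for elasticity, $\beta_k\le32\,\sigma(E_\Delta^k)$ and $\widetilde\sigma(E_\Delta^k)\le128\,\sigma(E_\Delta^k)$.*

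*Proof.* Apply Theorem 3 with $q=1$, and with $q=16$ using Lemma 1. ∎

The constant for advection is close to the factor 1.7 observed in [3]. Those for elasticity are much larger than the observed 3.7, but they contain no condition number and do not grow with $k$ or $N_T$.

### 5.2 How long LFA remains predictive

For a scalar mode with $|\mu|<1$, let $p=1-|\mu|$. The LFA value at C-points is $\rho^k$, where $\rho=|D|/p$. The numbers $a_jp^k(1-p)^j$ are negative binomial probabilities. Thus, when $n\ge1$, Theorem 3 can be written as
$$
\tfrac12\rho^k\,\Pi\le\sigma(E_\Delta^k)\le\rho^k\,\Pi,\qquad \Pi=\Pr\{\operatorname{Bin}(N_T-\nu k,\,p)\ge k\}.\tag{5}
$$
For a fixed mode, LFA therefore remains accurate for a number of iterations proportional to $N_T$. For advection, however, the slowest modes have $p$ close to zero, and this changes the scale.

**Theorem 8.** *Consider (1) with $m=2$, fixed $\alpha>0$ and $\nu\in\{0,1\}$. Let $\sigma_{\rm LFA}$ and $\sigma_{\rm SAMA}$ be the C-point predictions for iteration $k$, with suprema taken over all $\theta\in(-\pi,\pi]\setminus\{0\}$. Set*
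$$
g_\nu=(1+\nu)\frac{1+\alpha}{1+2\alpha}-\frac12>0 .
$$
*There are constants $C,\varepsilon_0>0$, depending only on $\alpha$, such that for $1\le k\le\varepsilon_0N_T$,*
$$
\left|\log\frac{\sigma_{\rm LFA}}{\sigma_{\rm SAMA}}-g_\nu\frac{k^2}{N_T}\right|\le\log4+C\,\frac{k^2}{N_T}\sqrt{\frac k{N_T}} .
$$
*As $N_T\to\infty$, the ratio $\sigma_{\rm LFA}/\sigma_{\rm SAMA}$ remains bounded if and only if $k=O(\sqrt{N_T})$.*

*Proof.* We have $\mu-\lambda^2=\zeta^2\lambda^2\mu$ and $\operatorname{Re}\zeta=|\zeta|^2/(2\alpha)$. Hence
$$
|\lambda|^{-2}=1+(1+1/\alpha)|\zeta|^2,\qquad |\mu|^{-2}=1+(4+2/\alpha)|\zeta|^2.
$$
As $\theta$ varies, $p$ ranges over $(0,p_*]$, where $p_*=4\alpha/(1+4\alpha)$. Eliminating $|\zeta|^2$ gives
$$
\rho=\frac{\rho_0\,r}{\left(1+2Ar(r-1)\right)^{1+\nu}},\qquad r=\frac{1-p/2}{1-p},\quad \rho_0=\frac\alpha{1+2\alpha},\quad A=\frac{1+\alpha}{1+2\alpha}.
$$
Since $2A>1$ and $r>1$, the function $G(p)=\log(\rho_0/\rho)$ is positive on $(0,p_*]$. Also $G(p)=g_\nu p+O(p^2)$. It follows that $\sigma_{\rm LFA}=\rho_0^k$ and, by compactness, that
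$$
\frac{g_\nu p}{1+Cp}\le G(p)\le g_\nu p(1+Cp).
$$

Let $x=k/(N_T-\nu k)$, which is small if $\varepsilon_0$ is small. At $p=x$, the binomial variable in (5) has integer mean $k$, and hence median $k$ [18]. Thus $\Pi\ge\frac12$, and
$$
\sigma_{\rm SAMA}\ge\tfrac14\rho_0^k\exp\left(-g_\nu kx(1+Cx)\right).
$$

For the upper bound, set $s=\sqrt{2g_\nu x}$. If $p\le(1-s)x$, the Chernoff bound with $y=p/x$ gives
$$
\Pi\le e^{-k(y-1-\log y)}\le e^{-ks^2/2}=e^{-g_\nu kx}.
$$
If $p\ge(1-s)x$, then $G(p)\ge g_\nu(1-s)x/(1+Cx)$. In either case, (5) yields
$$
\sigma(E_\Delta^k)\le\rho_0^k\exp\left(-g_\nu kx(1-C\sqrt x\,)\right).
$$
Since $x=(k/N_T)(1+O(k/N_T))$, the stated estimate follows.

Finally, $\|E_\Delta\|_2\le\rho_0$ for every mode, so $\sigma_{\rm LFA}/\sigma_{\rm SAMA}$ is nondecreasing in $k$. This extends the last assertion to $k$ beyond the range of the estimate. ∎

For the value $\alpha=0.2$ used in [3], we have $g_0\approx0.36$ and $g_1\approx1.21$. LFA therefore loses accuracy sooner with FCF-relaxation. With $N_T=512$, a linear fit of the leading term over 20 iterations gives discrepancies of 1.5% and 5% per iteration, compared with about 2% and 6% reported in [3]. This is only a consistency check, since those experiments use fine-grid norms and sampled frequencies.

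## 6 Conclusions

The table summarizes how much the inexpensive bounds can lose at C-points, uniformly in the number of time steps.

| Setting | Loss | Sharpness |
|---|---|---|
| Two levels, scalar symbols | at most 2 | optimal |
| Two levels, commuting $q\times q$ symbols, bound $\beta_k$ | at most $2q$ | optimal |
| Any fixed cycle and symbol size, bound $\widetilde\sigma$ | $O(\sqrt k)$ | attained with two levels and $q=2$ |
| Three-level V-cycle, scalar symbols | $O(\sqrt k)$ | at least $ck^{1/8}$ in an example |

For any fixed cycle, the blended analysis of [3] thus overestimates the average reduction factor over $k$ iterations by a factor of at most $(C\sqrt k)^{1/k}$, however long the time interval. For the advection problem of Theorem 8, LFA has an error of constant order once $k$ is comparable to $\sqrt{N_T}$, and an unbounded one beyond that scale.

We have not determined the optimal exponent for scalar multilevel cycles, which lies between $1/8$ and $1/2$. Nor do we claim that the constant $2q^{3/2}$, or the dependence on $q$ and $M$ in Theorem 5, is optimal. Time-dependent propagators are not covered.

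## Appendix A: Proof of Lemma 4

Throughout, $C$ and $c$ are positive absolute constants, $\langle\cdot\rangle$ is the mean over the unit circle, and $\|f\|^2=\langle|f|^2\rangle$. Angles satisfy $|\omega|\le\pi$. For $f=\sum_{i\ge0}f_iz^i$, define
$$
\tau_t(f)=\Big(\sum_{i>t}|f_i|^2\Big)^{1/2},\qquad [f]=\sum_{t\in\mathcal T}\sqrt t\,\tau_t(f),\qquad \mathcal T=\{\tfrac12,1,2,4,\dots\}.
$$

We use two standard properties of analytic functions bounded by 1 on the disc. First, for $\varrho=e^{-1/t}$, Parseval's identity gives
$$
(1-e^{-2})\,\tau_t(f)^2\le\|f\|^2-\|f(\varrho\,\cdot)\|^2\le\left\langle1-|f(\varrho\,\cdot)|^2\right\rangle.\tag{A1}
$$
Second, $[\cdot]$ is a Besov seminorm and satisfies
$$
\Big[\prod_lf^{(l)}\Big]\le C\sum_l[f^{(l)}].\tag{A2}
$$
To verify (A2), set
$$
\Omega_t(f)^2=\frac t2\int_0^{2/t}\|f(e^{\imath s}\cdot)-f\|^2ds=\sum_{i\ge1}2\left(1-\frac{\sin(2i/t)}{2i/t}\right)|f_i|^2 .
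$$
The first expression shows that $\Omega_t$ is subadditive over products of functions bounded by 1. The second gives
$$
\tau_t\le\Omega_t\le2\sum_{s\in\mathcal T}\min(1,2s/t)\,\tau_s.
$$
Multiplying by $\sqrt t$ and summing over $t\in\mathcal T$ proves (A2).

We also use the elementary bounds
$$
|1-xe^{\imath\omega}|\ge|\omega|/\pi\quad(0\le x\le1),\qquad \int_{-\pi}^\pi\min(1,a/\omega^2)\,d\omega\le4\sqrt a .\tag{A3}
$$

**Lemma 9.** *For $\mu\ne0$ and integers $k\ge1$, $J\ge2$, there is a polynomial $B$ of degree at most $2kJ$, with a zero of order at least $k$ at $\mu$, such that*
$$
|B|\le1\ \text{on the unit circle},\qquad \langle1-|B|^2\rangle\le4/J,\qquad [B]\le C\sqrt k .
$$

*Proof.* After a rotation, assume $\mu>0$.

*Construction.* Let $K(z)=J^{-2}\sum_{0\le i,i'<J}z^{i-i'}$ be the normalized Fejér kernel. On the circle,
$$
0\le K\le\min\left(1,\frac{\pi^2}{J^2\omega^2}\right),\qquad 1-K\ge c\min(1,J^2\omega^2),\qquad \langle K\rangle=\frac1J .
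$$
Also $K(\mu)=K(1/\mu)\ge1$. Set $y=K/K(\mu)$, so that $0\le y\le K$ on the circle.

Let $P(y)=\Pr\{\operatorname{Bin}(2k-1,y)\ge k\}$ be the usual majority polynomial. The polynomial $1-P(y)$ is divisible by $(1-y)^k$, and for $0\le y\le1$,
$$
P(y)\le4^{k-1}y^k,\qquad 1-P(y)\ge(1-y)^k.
$$
In particular, $P(y)\le y$ for $y\le\frac14$, and $P(y)\le4y$ on all of $[0,1]$.

By the Fejér–Riesz theorem, there is a polynomial $O$ of degree at most $2kJ$, with no zeros in the open disc, such that
$$
1-P(y(z))=O(z)\,\overline{O(1/\bar z)} .
$$
The left side vanishes to order at least $k$ at $\mu$ and at $1/\mu$, and to order at least $2k$ if $\mu=1$. Hence $O$ vanishes to order at least $k$ at $\max(\mu,1/\mu)$.

If $\mu\ge1$, take $B=O$. If $\mu<1$, take $B=Ob^k$, with $b(z)=(z-\mu)/(1-\mu z)$. This is a polynomial of the same degree as $O$. In both cases $B$ has the required zero, and $|B|^2=1-P(y)$ on the circle. Thus $|B|\le1$ there, and $\langle1-|B|^2\rangle\le4/J$. By (A2), it remains to bound $[O]$ and $[b^k]$.

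*The factor $O$.* Let $u=-\log(1-P(y))\ge0$. Split $u=u_1+u_2$, where $u_1$ is its restriction to $|\omega|\le2\pi/J$. On this arc, $u\le-k\log(1-K)$, so $\langle u_1\rangle\le Ck/J$. Outside it, $y\le\frac14$ and $u\le2y$, so $\langle u_2\rangle\le2/J$.

Let $\mathcal P$ be the Poisson kernel at radius $\varrho=e^{-1/t}$. Since $O$ has no zeros in the disc, $|O(\varrho\,\cdot)|^2=\exp(-\mathcal P*u)$. By (A3), $\mathcal P(\omega)\le C/(t\omega^2)$, and therefore
$$
(\mathcal P*u_1)(\omega)\le\frac{Ck}{Jt\omega^2}\qquad(|\omega|\ge4\pi/J).
$$
Using (A1) and (A3), we obtain
$$
\tau_t(O)^2\le C\left\langle\min(1,\mathcal P*u_1)\right\rangle+C\langle u_2\rangle\le\frac CJ+C\sqrt{\frac k{Jt}} .
$$
For $t\le2kJ$, the last expression is at most $C\sqrt{k/(Jt)}$. For larger $t$, $\tau_t(O)=0$. Summing the geometric series gives $[O]\le C\sqrt k$.

*The factor $b^k$.* Let $\varepsilon=1-\mu$. Then
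$$
1-|b(\varrho e^{\imath\omega})|^{2k}\le k\,\frac{(1-\varrho^2)(1-\mu^2)}{|1-\mu\varrho e^{\imath\omega}|^2}\le\frac{Ck\varepsilon}{t\omega^2}.
$$
The left side is also at most 1, so (A1) and (A3) give $\tau_t(b^k)^2\le C\sqrt{k\varepsilon/t}$. Moreover, $\langle|b'|\rangle=1$ and $|b'|\le2/\varepsilon$ on the circle, so
$$
\tau_t(b^k)^2\le t^{-2}\|(b^k)'\|^2\le\frac{2k^2}{\varepsilon t^2}.
$$
Use the first bound for $t\le k/\varepsilon$ and the second for $t>k/\varepsilon$. Both resulting series are geometric, and $[b^k]\le C\sqrt k$. ∎

*Proof of Lemma 4.* Let $\Sigma=\sum_l\sqrt{k_l}$. Taking $p'=1$ shows that $\sum_j|h_j|^2\le\Gamma^2$. This proves the lemma when $n<16\Sigma^2$, so assume $n\ge16\Sigma^2$. Reversing the sequence preserves $\Gamma$ and replaces each $\mu_l$ by $1/\mu_l$. It therefore suffices to bound the sum over $j\le(n-1)/2$.

Apply Lemma 9 to each $\mu_l$, with multiplicity $k_l$ and
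$$
J_l=\left\lfloor\frac n{8\Sigma\sqrt{k_l}}\right\rfloor\ge2 .
$$
Let $B=\sum_iB_iz^i$ be the product of the resulting polynomials. It is divisible by $\sum_ic_iz^i$, has degree $d_B\le n/4$, and is bounded by 1 on the circle. Furthermore,
$$
\left\|1-|B|^2\right\|^2\le\sum_l\frac4{J_l}\le\frac{64\Sigma^2}n,\qquad [B]\le C\Sigma ,
$$
where the last estimate uses (A2).

For $t=1,2,4,\dots$ with $t\le(n-1)/2$, define the Laurent polynomial
$$
\psi(z)=1-B(z)\sum_{i\le t}\overline{B_i}\,z^{-i}=\sum_{i=-t}^{d_B}\psi_iz^i .
$$
On the circle, $\psi=1-|B|^2+B\sum_{i>t}\overline{B_i}z^{-i}$. Hence
$$
\|\psi\|\le8\Sigma/\sqrt n+\tau_t(B).
$$
The polynomial $z^t(1-\psi)$ is divisible by the characteristic polynomial of the recurrence, so
$$
h_j=\sum_{i=-t}^{d_B}\psi_ih_{j+i}\qquad(t\le j\le n-1-d_B).
$$
The right side is one of the Hankel matrices defining $\Gamma$, applied to the coefficient vector of $\psi$. By the Cauchy–Schwarz inequality,
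$$
\sum_{t\le j<2t,\ j\le(n-1)/2}|h_j|\le\sqrt t\;\Gamma\left(\frac{8\Sigma}{\sqrt n}+\tau_t(B)\right).
$$
Summing over $t$ and adding $|h_0|\le\Gamma$ gives the bound $C\Gamma\Sigma$. ∎
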